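# Sharp Degree Thresholds for Transfer Learning Under Network Convolutional Regression with Fixed Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In network convolutional regression (NCR), the response of a node depends on its own features and on those of its neighbors. The transfer learning theory of Wang et al. (2025) for this model requires every Erdős–Rényi network to have expected degree much larger than $s\log^2 d$, where $s$ is the sparsity and $d$ the dimension. We determine how far this requirement can be relaxed when the features are fixed and only the edges are random.

For one network with $m$ expected edges and well-conditioned features bounded by $B$, the worst-case restricted eigenvalue is asymptotically $(1-\sqrt{sB^2/m})_+$. Source networks remove this threshold. With one source, the worst-case restricted eigenvalue for the network coefficient is $1-\cos\{\pi/(r+2)\}$, where $r$ is the radius of the largest neighborhood that $s$ features can represent. With $K\ge2$ sources, it is at least $(\sqrt K-1)^2/(K+1)$ for every $r$. Explicit features attain these constants. We also obtain the minimax rate of transfer learning given the networks, which acquires a new term when $2sB^2$ exceeds $m$.

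## 1 Introduction

Transfer learning is usually credited with increasing the effective sample size. For sparse linear regression with independent observations, Li et al. (2022) made this precise through matching upper and lower bounds. Wang et al. (2025) extended their two-step method to network data. They introduced the NCR model and derived error bounds for Erdős–Rényi (ER) networks.

Those bounds rest on a restricted strong convexity inequality, which is applied under the condition $n_kp_k\gg s\log^2d$ in every domain. Here $n_k$ and $p_k$ are the size and edge probability of network $k$. The deviation step of the proof conditions on the features and uses the randomness of the edges. It is therefore natural to ask exactly what random edges can deliver for a given feature matrix. The question also matters when features are dependent across nodes, or when peers are assigned at random in a fixed population.

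The closest results concern sparse random embeddings. Bourgain et al. (2015) showed that a sparse random sign matrix approximately preserves a fixed $n\times d$ design on the lasso cone when its column sparsity exceeds $sB^2/n$ by a polylogarithmic factor. Nelson and Nguyen (2013) proved lower bounds on column sparsity for two-sided restricted isometry. Guruswami et al. (2022), following an idea they attribute to Alon, used vectors supported on trees to find nearly sparse vectors in the kernel of a wide sparse matrix. Their bounds match up to constants in the exponent. Huang et al. (2026) use rooted trees to exhibit badly conditioned column submatrices. Kasiviswanathan and Rudelson (2018) treat the reverse setting of a fixed matrix multiplying a sub-Gaussian one. In fixed dimension, variation in network structure is a classical source of identification (Lee, 2007; Bramoullé et al., 2009).

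Three difficulties remain. (1) The NCR design has two blocks, which can cancel each other. (2) At and beyond the threshold the design is far from an isometry, so a two-sided embedding theorem cannot give the answer. (3) Different domains have unrelated feature matrices, so there is no common set of nodes in which to compare them.

**Our contributions.** We compute the worst-case restricted eigenvalues exactly, for any number of sources.

1. *One network.* The threshold is $sB^2=m$ (Theorem 1). When $B^2=n_0$, the degree condition improves to $n_0p_0\ge(1+\varepsilon)s$, and the constant 1 is optimal.
2. *Several networks.* The pooled design stays well conditioned even if no single domain is identifiable (Theorem 2). With one source, a degree of $s^{\varepsilon}$ suffices, at the price of an eigenvalue of order $\varepsilon^2$. With two sources, the eigenvalue is bounded below independently of $\varepsilon$.
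3. *Minimax rate.* The rate of Li et al. (2022) holds when $2sB^2<m$. Beyond that point an additional term $h^2B^2/m$ is unavoidable, where $h$ bounds the source contrasts (Theorem 3).

The proof sorts graph-dependent vectors by the number of bits needed to describe them. In this grading, the centered adjacency matrix becomes a raising isometry plus the adjoint of another one. This form is familiar from the Fock-space model of free probability (Voiculescu et al., 1992). The grading replaces the usual sorting by coordinate size (Friedman et al., 1989), and it has the advantage of being preserved by every well-conditioned feature matrix.

Section 2 introduces the model, Section 3 the estimator, and Section 4 the theorems. Section 5 discusses their limits. Proofs are in the Supplementary Material.

## 2 Model and Notations

### 2.1 Basic Notations

There is one target domain, $k=0$, and a fixed number $K$ of source domains. Domain $k$ has $n_k$ nodes and a deterministic feature matrix $X_k\in\mathbb R^{n_k\times d}$. Its adjacency matrix $A_k$ has zero diagonal and independent $\mathrm{Ber}(p_k)$ entries elsewhere. The graphs are independent. Put
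$$\Delta_k=(n_k-1)p_k,\quad m_k=n_k\Delta_k,\quad \Delta=\min_k\Delta_k,\quad m=\min_km_k,\quad n=\sum_kn_k,\quad L=\log d .$$
Thus $\Delta_k$ is the expected degree and $m_k$ the expected number of edges. Limits are taken along a sequence of problems with $d\to\infty$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not change along the sequence.

### 2.2 Network Convolutional Regression Model

With $A_k^*=A_k/\sqrt{\Delta_k}$, the NCR model is
$$y_k=Z_k\gamma_k+\epsilon_k,\qquad Z_k=(A_k^*X_k,\;X_k).$$
We take independent standard Gaussian errors. A vector $\gamma=(\beta_0,\beta_1)\in\mathbb R^{2d}$ consists of a network coefficient $\beta_0$ and a self coefficient $\beta_1$. We study two restricted eigenvalues:
$$\phi(s)=\inf_{\|\gamma\|_0\le s,\ \|\gamma\|_2=1}\frac{\|Z_0\gamma\|_2^2}{n_0},\qquad
\psi(s)=\inf_{\|\gamma\|_0\le s,\ \|\beta_0\|_2=1}\frac1{K+1}\sum_{k=0}^K\frac{\|Z_k\gamma\|_2^2}{n_k}.$$
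The first is the smallest sparse eigenvalue of the target design. The second measures the information about $\beta_0$ in the pooled design, with $\beta_1$ as a nuisance. For equal $n_k$, this pooled design is the one used in the transferring step of Wang et al. (2025). Replacing $p_k$ by the observed density changes both quantities by a factor $1+o_P(1)$.

The basic obstruction appears for the node indicators $X_0=\sqrt{n_0}\,I$. The network effect of node 1 is the vector $A_0^*e_1$. The self effects of its roughly $\Delta_0$ neighbors reproduce this vector exactly.

To obtain the same obstruction with entries bounded by $B$, suppose that $g=n_0/B^2$ is a power of 4 dividing $n_0$. Define the symmetric orthogonal matrix
$$O=I_{n_0/g}\otimes\big(\tfrac12\mathbf 1_4\mathbf 1_4^\top-I_4\big)^{\otimes\log_4g}.$$
The *block features* are $X_0=(\sqrt{n_0}\,O,\ \Xi)$, where $\Xi$ is a fixed sign matrix with $d-n_0$ columns, chosen in Section S.3.1. For $x,z\in\mathbb R^{n_0}$, the coefficients $\beta_0=(Ox,0)$ and $\beta_1=(Oz,0)$ satisfy
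$$\frac{Z_0\gamma}{\sqrt{n_0}}=A_0^*x+z,\qquad \|\beta_0\|_2=\|x\|_2,\quad\|\beta_1\|_2=\|z\|_2,\qquad\|\gamma\|_0\le g(\|x\|_0+\|z\|_0).\tag{1}$$

## 3 Transfer Learning Algorithm

We use the parameter space of Wang et al. (2025) with known transferable sources:
$$\Theta(s,h)=\{(\gamma_0,\dots,\gamma_K):\ \|\gamma_0\|_0\le s,\ \ \max_k\|\gamma_k-\gamma_0\|_1\le h\}.$$
The following estimator imposes the constraint of Candès and Tao (2007) in each domain. It treats $s$, $h$ and the $p_k$ as known, and its purpose is to establish the optimal rate.

**Algorithm 1 (Constrained Trans-NCR).**

*Step 1 (Centering).* Set $\Pi_k=I-\mathbf 1\mathbf 1^\top/n_k$ and $\lambda_k=\sqrt{L/n_k}$.

*Step 2 (Joint fitting).* For a large constant $C_1$, find any $(\hat\gamma_0,\dots,\hat\gamma_K)\in\Theta(s,h)$ with
$$\|Z_k^\top\Pi_k(y_k-Z_k\hat\gamma_k)\|_\infty/n_k\le C_1\lambda_k,\qquad0\le k\le K.$$

*Output:* $\hat\gamma_0$, or zero if no such point exists.

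## 4 Theoretical Analysis

### 4.1 Technical Conditions

**(C1) (Network Density and Dimension)** We have $d\ge\max_kn_k$ and $\max_kp_k\to0$. For every fixed $C$, $L^C=o(\Delta)$ and $sL^C=o(\min_kn_k)$. Finally, $1\le s\le\Delta^{c_0}$ for some constant $c_0$.

**(C2) (Fixed Features)** The entries of $X_k$ are bounded by $B$ in absolute value, where $1\le B^2\le\min_kn_k$. Its column means are bounded by $L/\sqrt{n_k}$ in absolute value. There is a matrix $\Sigma$ with $I\preceq\Sigma\preceq c_1I$ such that, for every $k$ and every fixed $J$,
$$\sup_{\|u\|_2=1,\ \|u\|_0\le Js}\big|\,\|X_ku\|_2^2/n_k-u^\top\Sigma u\,\big|\to0 .$$

The constant $c_0$ is arbitrary, so (C1) allows the degree to be any small power of $s$. In (C2), the bound $\Sigma\succeq I$ fixes the scale. Statements about block features also assume the divisibility condition of Section 2.2, which always holds when $B^2=n_0$. All results depend on the ratio
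$$\rho=sB^2/m .$$

### 4.2 Exact Restricted Eigenvalues

**Theorem 1 (One network).** *Let $K=0$ and assume (C1).*

*(i) For all features satisfying (C2), $\phi(s)\ge(1-\sqrt\rho)_+-o_P(1)$.*

*(ii) The block features satisfy (C2) and have $\phi(s)=(1-\sqrt\rho)_++o_P(1)$. If $\liminf\rho>1$, they have $\phi(s)=0$ with probability tending to one.*

For $B^2=n_0$ we have $\rho=s/\Delta_0$. Thus the factor $\log^2d$ in the degree condition can be removed for arbitrary fixed features, while the factor $s$ cannot. Independent rows with bounded sub-Gaussian norm and well-conditioned covariance satisfy (C2) with high probability, after rescaling, with $B^2\asymp\log d$. For such features $\rho\to0$ throughout (C1).

For an integer $r\ge0$, put $t=\lfloor r/2\rfloor+1$ and
$$\kappa_K(r)=\frac1{K+1}\min_{\alpha\in\mathbb R^t,\ \|\alpha\|_2=1}\Big\{\sum_{l=1}^{t-1}(\sqrt K\alpha_l-\alpha_{l+1})^2+(K+\mathbb 1_{\{r\text{ even}\}})\,\alpha_t^2\Big\}.\tag{2}$$

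**Theorem 2 (Several networks).** *Let $K\ge1$, fix $r\ge0$, and assume (C1).*

*(i) If $\rho\le\Delta^{r-c}$ for some $c>0$, then $\psi(s)\ge\kappa_K(r)-o_P(1)$ for all features satisfying (C2).*

*(ii) Suppose that all domains have the same size, density and block features. If $\rho/\Delta^{r-1}\to\infty$, then $\psi(s)\le\kappa_K(r)+o_P(1)$.*

*(iii) The constants satisfy*
$$\kappa_1(r)=1-\cos\frac{\pi}{r+2},\qquad\inf_r\kappa_K(r)=\lim_{r\to\infty}\kappa_K(r)=\frac{(\sqrt K-1)^2}{K+1}.$$

Part (i) allows different sizes, densities and features in the domains. Since $\rho\le s/\Delta$, it always applies with $r=\lceil c_0\rceil$.

For equal sizes and densities, write $sB^2/n_0=\Delta^{a}$. The two theorems give the following exact worst-case limits of $\psi(s)$.

| Sources | $0<a<1$ | $1<a<2$ | $2<a<3$ | $3<a<4$ | $a\to\infty$ |
|---|---|---|---|---|---|
| $K=0$ | 1 | 0 | 0 | 0 | 0 |
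| $K=1$ | 1 | 0.500 | 0.293 | 0.191 | $\sim\pi^2/(2a^2)$ |
| $K=2$ | 1 | 0.667 | 0.423 | 0.333 | 0.057 |

The gain comes from the independence of the graphs. Further responses on the target network would leave its null vectors unchanged.

### 4.3 Minimax Properties of Transfer Learning Based on NCR

**Theorem 3 (Minimax rate).** *Let $K\ge1$ and assume (C1). Suppose that $m=m_0$, that two of the $K+1$ networks have size of order $n$, and that $\rho\to\rho_\infty\in[0,\infty]$ with $\rho_\infty\ne1/2$. Define*
$$\mathcal R=\frac{s\log d}{n}+\min\Big\{h^2,\ h\sqrt{\frac{\log d}{n_0}},\ \frac{s\log d}{n_0}\Big\}+\frac{h^2B^2}{m_0}\,\mathbb 1_{\{\rho_\infty>1/2\}}.$$
*The following hold with probability tending to one over the graphs $A=(A_0,\dots,A_K)$.*

*(i) For any given features satisfying (C2), Algorithm 1 has*
$$\sup_{\Theta(s,h)}\mathbb P\big(\|\hat\gamma_0-\gamma_0\|_2^2>C\mathcal R\mid A\big)\le1/d .$$

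*(ii) Suppose also that $s\le d^{1-c}$ for some $c>0$. For features satisfying (C2) with block features in the target,*
$$\inf_{\tilde\gamma}\sup_{\Theta(s,h)}\mathbb P\big(\|\tilde\gamma-\gamma_0\|_2^2\ge c'\mathcal R\mid A\big)\ge1/2 .$$

The first two terms form the rate of Li et al. (2022). Unlike the upper bound of Wang et al. (2025), $\mathcal R$ has no term that grows with the edge density. The third term comes from an exact null vector of the target design, so it does not decrease with the noise level or the size of the sources.

Without sources, the same proof gives the rate $s\log d/n_0$ if $\rho_\infty<1/2$, and an infinite minimax error for block features if $\rho_\infty>1/2$. In the latter regime, transfer turns an unidentifiable problem into an estimable one.

## 5 Concluding Remarks

With fixed features, the degree requirement of NCR depends on how many independent networks are observed. In the worst case, one network needs a degree linear in $s$, and two need only a power of $s$. With three, the conditioning is bounded independently of that power.

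The results have several limits. First, the extremal features are deterministic, so they do not contradict the theorems of Wang et al. (2025) for independent sub-Gaussian rows. Second, Theorem 3 conditions on the observed graphs, and its least favorable parameters depend on them. We do not claim the third term for the risk averaged over graphs at a parameter fixed in advance. Third, the proof gives no rate for the $o_P(1)$ terms and does not cover $\Delta=s^{o(1)}$. Finally, Algorithm 1 is combinatorial, and we do not know whether a convex method reaches the threshold $\rho=1/2$.

## References

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bourgain, J., Dirksen, S., and Nelson, J. (2015). Toward a unified theory of sparse dimensionality reduction in Euclidean space. *Geom. Funct. Anal.* 25.

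Bramoullé, Y., Djebbari, H., and Fortin, B. (2009). Identification of peer effects through social networks. *J. Econometrics* 150.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

Friedman, J., Kahn, J., and Szemerédi, E. (1989). On the second eigenvalue of random regular graphs. *STOC*.

Guruswami, V., Manohar, P., and Mosheiff, J. (2022). $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578.

Haagerup, U. and de la Harpe, P. (1992). The numerical radius of a nilpotent operator on a Hilbert space. *Proc. Amer. Math. Soc.* 115.

Huang, H., Rudelson, M., and Tikhomirov, K. (2026). Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384.

Kasiviswanathan, S. P. and Rudelson, M. (2018). Restricted eigenvalue from stable rank with applications to sparse linear regression. *COLT*.

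Lee, L.-F. (2007). Identification and estimation of econometric models with group interactions, contextual factors and fixed effects. *J. Econometrics* 140.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Nelson, J. and Nguyen, H. L. (2013). Sparsity lower bounds for dimensionality reducing maps. *STOC*.

Voiculescu, D., Dykema, K., and Nica, A. (1992). *Free Random Variables*. American Mathematical Society.

Wang, L., Chen, J., Lunetta, K. L., Huang, D., Cheng, H., and Mukherjee, D. (2025). Transfer learning under high-dimensional network convolutional regression model. arXiv:2504.19979.

---

# Supplementary Material

## S.1 Notation

Write
$$\tilde X_k=X_k/\sqrt{n_k},\qquad\tilde Z_k=\Pi_kZ_k/\sqrt{n_k},\qquad M_k=A_k^*-\mathbb EA_k^* .$$
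The vector $[x]_\tau$ is $x$ with its coordinates clipped to $[-\tau,\tau]$. The norm $\|x\|_{(b)}$ is the Euclidean norm of the $b$ coordinates of largest magnitude.

**Limit spaces.** We use the standard ultraproduct construction. Fix a free ultrafilter on the sequence of problems, and write $\operatorname{Lim}$ for limits along it. An *element* is a sequence of random vectors that are functions of the graphs and have Euclidean norm bounded by a constant. Define
$$\langle x,x'\rangle=\operatorname{Lim}\mathbb E\,x^\top x',\qquad\|x\|^2=\langle x,x\rangle .$$
After taking the quotient by null elements and completing, the elements in $\mathbb R^{n_k}$ form a real Hilbert space $\mathcal H_k$. The $O(s)$-sparse elements in $\mathbb R^d$ form a Hilbert space $\mathcal S$. Adjoints are denoted by $\top$.

Events of vanishing probability do not affect these spaces. By Lemma S.1 below, $M_k$ therefore acts as a bounded operator on $\mathcal H_k$, with its output set to zero when the norm bound fails. By (C2), $\tilde X_k$ maps $\mathcal S$ to $\mathcal H_k$, the operator $G=\tilde X_k^\top\tilde X_k$ on $\mathcal S$ does not depend on $k$, and $I\preceq G\preceq c_1I$. Hence
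$$Y_k=\tilde X_kG^{-1/2}$$
is an isometry from $\mathcal S$ into $\mathcal H_k$.

**Cost.** Let $b\ge1$ be a deterministic sequence. An element has *cost $b$* if it is a function of a random label that takes at most $\exp(bL^C)$ values, for some constant $C$. It has *$k$-cost $b$* if it is a function of such a label and of the graphs $A_j$ with $j\ne k$. Both classes are linear, because labels can be paired. We use the same names for their closures.

Every $bL^C$-sparse element has cost $b$, as one sees by rounding its entries to multiples of $1/d$. In particular, all of $\mathcal S$ has cost $s$.

**Levels.** Fix $\eta\in(0,1)$ and an integer $R\ge1$ with $(R+1)\eta\ge c_0$. Put
$$b_a=\min\{\Delta^{(a+1)\eta},s\},\qquad-1\le a\le R,$$
so that $b_{-1}=1$ and $b_R=s$. In each space, let $P_a$ be the orthogonal projection onto the vectors of cost $b_a$, for $0\le a\le R$. Set $P_a=0$ for $a<0$, $P_{R+1}=I$, and $E_a=P_a-P_{a-1}$. Define
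$$V_k=\sum_{a=0}^R(I-P_a)M_kE_a,\qquad W_k=\sum_{a=0}^R(I-P_a)M_k^\top E_a .$$
An operator *lowers* if it maps the range of $P_a$ into that of $P_{a-1}$ for every $a$. By construction, $V_k^\top$ and $W_k^\top$ lower.

## S.2 Auxiliary Lemmas

All lemmas assume (C1) and (C2).

**Lemma S.1 (Graph estimates).** *With probability tending to one, the following hold for every $k$.*

*(i) All row and column sums of $A_k$ equal $(1+o(1))\Delta_k$.*

*(ii) $\|M_k\|_{\rm op}\le C$.*

*(iii) For fixed $J$, uniformly over $Js$-sparse unit vectors $\gamma$,*
$$\|\tilde Z_k\gamma-M_k\tilde X_k\beta_0-\tilde X_k\beta_1\|_2=o(1).$$

**Lemma S.2 (Correlation with sparse features).** *Let $M$ be $M_k$ or $M_k^\top$, and let $s'=O(s)$. Uniformly over deterministic $x$ with $\|x\|_2=O(1)$,*
$$\mathbb E\|\tilde X_k^\top Mx\|_{(s')}\le\sqrt{s'B^2/m}\,\|x\|_\infty+o(1).$$

**Lemma S.3 (Concentration after clipping).** *Let $M$ and $s'$ be as above, and let $q\ge1$. Consider a list of at most $e^q$ quadruples $(x,x',z,S)$, independent of $A_k$. Suppose that, uniformly over the list, the three vectors have norm $O(1)$, the set $S\subset\{1,\dots,d\}$ has size $O(s)$, and*
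$$qL\big(\|x\|_\infty^2/\Delta+1/n_k\big)\to0 .$$
*Put $\theta=(qL)^{-1/2}$ and $\xi=[Mx]_\theta$. Then, uniformly over the list,*
$$\xi^\top(Mx'+z)=x^\top x'+o_P(1),\tag{3}$$
$$\|\tilde X_k^\top\xi\|_{(s')}+\|(\tilde X_k^\top\xi)_S\|_2\le\sqrt{s'B^2/m}\,\|x\|_\infty+o_P(1).\tag{4}$$

**Lemma S.4 (Structure of the convolution).** *In the limit spaces, $\tilde X_k$, $Y_k$ and their adjoints commute with every $P_a$. Moreover:*

*(a) On the range of $P_R$, $M_k=V_k+W_k^\top$ and $M_k^\top=W_k+V_k^\top$.*

*(b) $V_k^\top V_k=P_R$.*

*(c) For $j\ne k$, $V_k^\top Y_kY_j^\top V_j=0$. If $n_j=n_k$, so that $\mathcal H_j=\mathcal H_k$, then also $V_k^\top V_j=0$.*

*(d) Let $v$ be an $s'$-sparse element with $s'=O(s)$, and put $\rho'=s'B^2/m$. If $0\le a\le R$ and $\operatorname{Lim}\rho'/b_{a-1}=0$, then $V_k^\top\tilde X_kv$ lies in the range of $P_{a-1}$. If $\operatorname{Lim}\rho'<\infty$, it lies in the range of $P_0$ and*
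$$\|V_k^\top\tilde X_kv\|\le\sqrt{\operatorname{Lim}\rho'}\;\|(I-P_0)v\| .$$

*Statements (b)–(d) also hold with $W$ in place of $V$.*

**Lemma S.5 (Two networks with different coefficients).** *There are constants $\varepsilon_0\in(0,1/4]$ and $C$ with the following property. For $j\ne k$, with probability tending to one,*
$$\|\nu_j\|_2^2+\|\nu_k\|_2^2\le C\big(\|\tilde Z_j\nu_j\|_2^2+\|\tilde Z_k\nu_k\|_2^2\big)$$
*for all $3s$-sparse $\nu_j,\nu_k\in\mathbb R^{2d}$ that differ in at most $2\varepsilon_0m/B^2$ coordinates.*

## S.3 Proof of Theorems

We prove the eigenvalue lower bounds for the centered designs $\tilde Z_k$. This suffices because $\Pi_k$ is a contraction.

Each such bound is first proved in the limit spaces and then converted as follows. Let $\mathcal E$ be the event that some normalized sparse vector violates the bound by a fixed $\varepsilon>0$. Choose such a vector on $\mathcal E$, and zero elsewhere. By Lemma S.1(iii), the resulting element violates the limit inequality by at least $\varepsilon\operatorname{Lim}\mathbb P(\mathcal E)$. Hence $\operatorname{Lim}\mathbb P(\mathcal E)=0$. Since the ultrafilter is arbitrary, $\mathbb P(\mathcal E)\to0$.

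### S.3.1 Proof of Theorem 1

**Step 1: Lower bound.** Drop the index $k=0$. We may assume $\bar\rho=\operatorname{Lim}\rho<1$. For $s$-sparse elements $\beta_0,\beta_1$, put $x=\tilde X\beta_0$ and $z=\tilde X\beta_1$.

By Lemma S.4(d), $W^\top x$ lies in the range of $P_0$, to which $Vx$ is orthogonal. Parts (a) and (b) then give $\|Mx\|\ge\|x\|$. Part (d) and $G\succeq I$ give
$$\begin{aligned}|\langle z,Mx\rangle|&\le|\langle V^\top z,x\rangle|+|\langle z,W^\top x\rangle|\\&\le\sqrt{\bar\rho}\,\big\{\|(I-P_0)z\|\,\|P_0x\|+\|P_0z\|\,\|(I-P_0)x\|\big\}\le\sqrt{\bar\rho}\,\|x\|\,\|z\| .\end{aligned}$$
Therefore
$$\|Mx+z\|^2\ge(1-\sqrt{\bar\rho})(\|x\|^2+\|z\|^2)\ge(1-\sqrt{\bar\rho})(\|\beta_0\|^2+\|\beta_1\|^2),$$
which proves (i).

**Step 2: The block features satisfy (C2).** The nonzero entries of $\sqrt{n_0}\,O$ are $\pm B$. Its column means equal $n_0^{-1/2}$, because $O\mathbf 1=\mathbf 1$.

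Draw $\Xi$ with independent uniform signs. For a fixed unit vector $u$ and $\varepsilon\le1$, the Hoeffding and Bernstein inequalities give
$$\mathbb P\big(\big|\|X_0u\|_2^2/n_0-1\big|>\varepsilon\big)\le4e^{-c\varepsilon^2n_0}.$$
Take $\varepsilon=1/L$ and a union bound over $1/4$-nets of the unit spheres on all supports of size $\lceil sL\rceil$. These nets contain $e^{O(sL^2)}$ points in total. Hoeffding's inequality also controls the column means. Thus (C2) holds with $\Sigma=I$ with probability tending to one, and we fix such a realization.

**Step 3: Upper bound.** Passing to subsequences, assume that $\rho$ converges in $[0,\infty]$. If $\rho\to0$, then $\gamma=(0,e_1)$ shows that $\phi(s)\le1$.

Otherwise, (1) allows $x$ and $z$ to have $\lfloor s/g\rfloor=\lfloor\rho\Delta\rfloor$ nonzero entries in total. Let $\mathcal N$ be the support of $A_0e_1$, so that $|\mathcal N|=(1+o_P(1))\Delta$. Take $S\subset\mathcal N$ of size $\min\{|\mathcal N|,\lfloor\rho\Delta\rfloor-1\}$, and set $x=e_1$ and $z=-\mathbf 1_S/\sqrt{|S|}$. Then
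$$\phi(s)\le\tfrac12\big(|\mathcal N|/\Delta+1-2\sqrt{|S|/\Delta}\big)=(1-\sqrt\rho)_++o_P(1).$$
Finally, $x=e_1$ and $z=-A_0^*e_1$ give a nonzero vector $\nu$ with
$$Z_0\nu=0,\qquad\|\nu\|_0\le(1+o_P(1))\,m_0/B^2 .\tag{5}$$
This proves the last claim. ∎

### S.3.2 Proof of Theorem 2

Write $N=K+1$.

**Step 1: Eliminating the self coefficient.** Choose $\eta$ with $r\eta>r-c$, and take $R\ge r$. Since $\rho/s\le1/\Delta$, we have $\rho/b_{r-1}\to0$. Define
$$F_k=Y_k^\top V_kY_k,\qquad U_k=W_k^\top Y_k,\qquad T_k=V_kY_k-\frac1KY_k\sum_{j\ne k}F_j .$$
Lemma S.4 gives three facts.

- The $F_k$ are contractions with mutually orthogonal ranges, and $F_k=F_kP_{r-1}$.
- The $U_k^\top$ are contractions with mutually orthogonal ranges, so $\sum_kU_k^\top U_k\preceq I$.
- Both $U_k$ and $T_k^\top$ lower, and $U_k=P_{r-1}U_k$.

Put $D=\sqrt K\,P_{r-1}+\sqrt N\,(I-P_{r-1})$. Expanding the definition of $T_k$ yields
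$$\sum_kT_k^\top Y_k=0,\qquad T_k^\top V_kY_k=I,\qquad\sum_kT_k^\top T_k=NI+\frac1K\sum_jF_j^\top F_j\preceq N^2D^{-2}.\tag{6}$$

Given sparse elements $\beta_0,\beta_1$, let $u=G^{1/2}\beta_0$ and $v=G^{1/2}\beta_1$. The limit of $\tilde Z_k\gamma$ is
$$f_k=V_kY_ku+U_ku+Y_kv .$$
By (6), the map $(f_k)_k\mapsto N^{-1}D\sum_kT_k^\top f_k$ is a contraction that removes $v$. Hence
$$\sum_k\|f_k\|^2\ge\|Du+\Gamma u\|^2,\qquad\Gamma=N^{-1}D\sum_kT_k^\top U_k .\tag{7}$$

**Step 2: A nilpotent contraction.** The operator $\Gamma$ is a contraction. It lowers by two levels and has its range in that of $P_{r-2}$. Therefore $\Gamma^t=0$ and
$$\|Du+\Gamma u\|^2=\|\sqrt Ku+\Gamma u\|^2+\|(I-P_{r-1})u\|^2 .\tag{8}$$

We now use the dilation argument of Haagerup and de la Harpe (1992). With $\Lambda=(I-\Gamma^\top\Gamma)^{1/2}$, telescoping gives $\|u'\|^2=\sum_{l=1}^t\|\Lambda\Gamma^{l-1}u'\|^2$ for every $u'$. Set $\alpha_l=\|\Lambda\Gamma^{l-1}u\|$, so that $\|\alpha\|_2=\|u\|$ and $\alpha_{t+1}=0$. Applying the identity to $u'=\sqrt Ku+\Gamma u$ gives
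$$\|\sqrt Ku+\Gamma u\|^2\ge\sum_{l=1}^t(\sqrt K\alpha_l-\alpha_{l+1})^2 .$$
If $r=2t-2$ is even, then $\Gamma^{t-1}P_{r-1}=0$, and so $\|(I-P_{r-1})u\|\ge\alpha_t$. For either parity, (2), (7) and (8) now imply
$$\sum_k\|f_k\|^2\ge N\kappa_K(r)\|u\|^2\ge N\kappa_K(r)\|\beta_0\|^2 .$$
On the event of Lemma S.1, $\|\beta_1\|_2\lesssim\|\tilde Z_0\gamma\|_2+\|\beta_0\|_2$. A violating vector with $\|\beta_0\|_2=1$ is therefore bounded, and the conversion above proves (i).

**Step 3: Sparse vectors generated by one node.** Under the assumptions of (ii), let $\mathcal E=\{\psi(s)>\kappa_K(r)+\varepsilon\}$. Suppose that $\pi_0=\operatorname{Lim}\mathbb P(\mathcal E)>0$, and put $x_1=\mathbb 1_{\mathcal E}\,e_1$. This element lies in the range of $P_0$, so $V_k^\top x_1=W_k^\top x_1=0$. Call
$$x_1,\quad V_{k_1}x_1,\quad W_{k_2}V_{k_1}x_1,\quad V_{k_3}W_{k_2}V_{k_1}x_1,\ \dots$$
the *words* of length $0,1,2,3,\dots$.

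We claim that each word of length $l\le r$ is represented by an $O(\Delta^l)$-sparse element that vanishes off $\mathcal E$. Since $\Delta^r=o(\rho\Delta)$ and $\rho\Delta\le s$, such a word lies in the range of $P_R$.

The proof is by induction. If $\omega$ has even length $l<r$, then $V_k\omega=M_k\omega-W_k^\top\omega$. By Lemma S.4(b,c), the last term is zero or a shorter word. Also,
$$\|(\mathbb EA_k^*)\omega\|_2=O\big(\sqrt{p_k\Delta^l}\big)=O\big(\sqrt{s/n_0}\big)\to0 .$$
Thus $M_k\omega$ is represented by $A_k^*\omega$, which is $O(\Delta^{l+1})$-sparse by Lemma S.1(i). Odd lengths are handled in the same way using $M_k^\top$. This proves the claim.

Lemma S.4(b,c) now shows that all words of length at most $r+1$ have squared norm $\pi_0$. It also shows that two distinct such words are orthogonal if their lengths have the same parity.

**Step 4: The extremal vector.** Define recursively
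$$z_l=\frac1N\sum_kV_kx_l,\qquad w_{lk}=V_kx_l-z_l,\qquad x_{l+1}=-\frac1{\sqrt K}\sum_kW_kw_{lk}.$$
For $l\le t$ we have $\|x_l\|^2=\pi_0$ and $\sum_k\|w_{lk}\|^2=K\pi_0$. For $l<t$ we have $W_k^\top x_{l+1}=-w_{lk}/\sqrt K$.

Let $\alpha$ attain the minimum in (2), and set
$$x=\sum_{l\le t}\alpha_lx_l,\qquad z=-\sum_{l:\,2l-1\le r}\alpha_lz_l .$$
Both are $O(\Delta^r)$-sparse, and
$$M_kx+z=\sum_{l<t}\Big(\alpha_l-\frac{\alpha_{l+1}}{\sqrt K}\Big)w_{lk}+\alpha_t\cdot\begin{cases}w_{tk},&r\text{ odd},\\V_kx_t,&r\text{ even}.\end{cases}$$
By orthogonality, $\|x\|^2=\pi_0$ and $\sum_k\|M_kx+z\|^2=N\kappa_K(r)\pi_0$.

It remains to pass from $M_k$ to $A_k^*$. Fix a set $S$ of $\lfloor\rho\Delta/2\rfloor$ nodes, and subtract $(\mathbf 1^\top x)\mathbf 1_S/|S|$ from $x$. The correction has norm $O(\sqrt{\Delta^r/|S|})\to0$. Afterwards $\mathbf 1^\top x=0$, so $A_k^*x=M_kx-p_kx/\sqrt\Delta$. Moreover, $\|x\|_0+\|z\|_0\le\rho\Delta=s/g$ eventually.

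By (1) and the definition of $\mathcal E$, we get $\sum_k\|M_kx+z\|^2\ge N(\kappa_K(r)+\varepsilon)\pi_0$. This contradiction proves (ii).

**Step 5: The constants.** For $K=1$, the eigenvalue equation of the form in braces in (2) is $2\alpha_l-\alpha_{l-1}-\alpha_{l+1}=\lambda\alpha_l$. The left boundary condition is $\alpha_0=\alpha_1$. The right one is $\alpha_{t+1}=0$ for odd $r$ and $\alpha_{t+1}=-\alpha_t$ for even $r$. In both cases,
$$\alpha_l=\cos\frac{(l-1/2)\pi}{r+2},\qquad\lambda=2-2\cos\frac\pi{r+2}$$
is a solution. It is positive for $1\le l\le t$, so it belongs to the smallest eigenvalue by the Perron–Frobenius theorem.

For general $K$, the triangle inequality bounds the form below by $(\sqrt K-1)^2$. The constant unit vector attains this value as $t\to\infty$. ∎

### S.3.3 Proof of Theorem 3

Put $\lambda=\sqrt{L/n}$, $\bar s=\min\{s,m/B^2\}$ and $b=\min\{s,\lfloor\varepsilon_0m/B^2\rfloor\}\asymp\bar s$. We work on the events of Lemmas S.1 and S.5. We also use the centered version of Theorem 1(i) at sparsity $b$ and, if $\rho_\infty<1/2$, at sparsity $2s$.

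Let $\delta^{(b)}$ retain the $b$ largest entries of a vector $\delta$. Splitting the remaining entries into consecutive blocks of size $b$ gives
$$\|\delta-\delta^{(b)}\|_2+\|\tilde Z_k(\delta-\delta^{(b)})\|_2\lesssim\|\delta\|_1/\sqrt b .\tag{9}$$
The same bound holds with $s$ in place of $b$.

The columns of $\tilde Z_k$ have bounded norm. For large $C_1$, the true parameter is therefore feasible with conditional probability at least $1-1/d$. On that event, put $\nu_k=\hat\gamma_k-\gamma_k$ and $\delta_k=\nu_k-\nu_0$. Then
$$\|\nu_0\|_0\le2s,\quad\|\delta_k\|_1\le2h,\quad\|\nu_k\|_1\le\sqrt{2s}\|\nu_k\|_2+2h,\quad\|\tilde Z_k^\top\tilde Z_k\nu_k\|_\infty\lesssim\lambda_k .\tag{10}$$

**Step 1: The two large networks.** Let $j\ne k$ have sizes of order $n$, and put $H=\|\nu_j\|_2+\|\nu_k\|_2$. Apply Lemma S.5 to $\nu_0+\delta_j^{(b)}$ and $\nu_0+\delta_k^{(b)}$. By (9) and (10),
$$H^2\lesssim\|\tilde Z_j\nu_j\|_2^2+\|\tilde Z_k\nu_k\|_2^2+h^2/\bar s\lesssim\lambda(\sqrt sH+h)+h^2/\bar s .$$
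Since $\lambda h\le s\lambda^2+h^2/s$, we obtain $H^2\lesssim\mathcal R_1:=s\lambda^2+h^2/\bar s$.

**Step 2: The target.** By (9) at sparsity $s$ and (10), $\|\tilde Z_0\nu_k\|_2^2\lesssim\mathcal R_1$. The identity
$$\|\tilde Z_0\delta_k\|_2^2=(\tilde Z_0\delta_k)^\top\tilde Z_0\nu_k-\delta_k^\top\tilde Z_0^\top\tilde Z_0\nu_0$$
then gives $\|\tilde Z_0\delta_k\|_2^2\lesssim\mathcal R_1+h\lambda_0$. Theorem 1 at sparsity $b$ and (9) give the same bound for $\|\delta_k\|_2^2$. Since also $\|\delta_k\|_2\le2h$,
$$\|\nu_0\|_2^2\lesssim s\lambda^2+\min\{h^2,h\lambda_0\}+h^2/\bar s .\tag{11}$$

*Situation 1: $\rho_\infty<1/2$.* Here $\bar s=s$ eventually. If $h\le s\lambda_0$, then $h^2/s\le\min\{h^2,h\lambda_0\}\le s\lambda_0^2$, so (11) is $O(\mathcal R)$. If $h>s\lambda_0$, Theorem 1 at sparsity $2s$ and (10) give $\|\nu_0\|_2^2\lesssim\lambda_0\sqrt s\|\nu_0\|_2$. Hence $\|\nu_0\|_2^2\lesssim s\lambda_0^2\le\mathcal R$.

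*Situation 2: $\rho_\infty>1/2$.* Here $\bar s\ge m/(2B^2)$ eventually. If $h\le s\lambda_0$, then (11) is $O(\mathcal R)$. If $h>s\lambda_0$, the same is true because $h\lambda_0\le h^2/\bar s$. This proves (i).

**Step 3: Lower bounds.** For $1\le l\le s\le d^{1-c}$, there are $e^{c''lL}$ binary vectors in $\mathbb R^d$ with $l$ ones and pairwise Hamming distance at least $l/2$ (Massart, 2007, Lemma 4.10). Multiply them by $\tau$ and use them as target self coefficients, with zero network coefficients. By (C2), domain $k$ contributes $O(n_kl\tau^2)$ to the Kullback–Leibler divergence between two such choices.

As in Li et al. (2022), we apply Fano's inequality twice, with a small constant $c_2$.

- Take all $\gamma_k$ equal, $l=s$ and $\tau=c_2\lambda$. This gives the first term of $\mathcal R$.
- For $h>0$, take $\gamma_k=0$ for $k\ge1$, $\tau=\min\{h,c_2\lambda_0\}$ and $l=\min\{s,\lfloor h/\tau\rfloor\}$. This gives $l\tau^2\asymp\min\{h^2,h\lambda_0,s\lambda_0^2\}$.

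If $\rho_\infty>1/2$, the null vector $\nu$ in (5) is $2s$-sparse with probability tending to one. Scale it so that $\|\nu\|_1=h$, and write $\nu=\gamma'-\gamma''$ with disjoint supports of size at most $s$. With all source coefficients equal to zero, both $\gamma_0=\gamma'$ and $\gamma_0=\gamma''$ belong to $\Theta(s,h)$ and give the same distribution of the data. Their squared distance is
$$\|\nu\|_2^2\ge h^2/\|\nu\|_0\ge(1-o_P(1))\,h^2B^2/m_0 .$$
Any estimator misses one of them by half their distance with probability at least $1/2$. Taking the largest of the three bounds proves (ii). ∎

## S.4 Proof of Auxiliary Lemmas

We use Bernstein's inequality in the following form. A sum of independent centered terms, each bounded by $\mu$ and with total variance at most $\sigma^2$, exceeds $\varepsilon$ in absolute value with probability at most $2\exp\{-c\min(\varepsilon^2/\sigma^2,\varepsilon/\mu)\}$.

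### S.4.1 Proof of Lemma S.1

Part (i) follows from Bernstein's inequality and $\Delta\gg L$.

For (ii), consider a symmetric $\ell\times\ell$ matrix with independent centered entries bounded by 1, whose variances sum to at most $\Delta_k$ in each row. Its norm exceeds $C\sqrt{\Delta_k}$ with probability at most $\ell e^{-\Delta_k/C}$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Apply this to the symmetric dilation of $A_k-\mathbb EA_k$.

For (iii), note that $\Pi_kA_k^*=\Pi_kM_k-p_k\Pi_k/\sqrt{\Delta_k}$. It remains to bound the component removed by $\Pi_k$. The coordinates of $n_k^{-1/2}\mathbf 1^\top\tilde X_k$ are at most $L/\sqrt{n_k}$ by (C2). Each coordinate of $n_k^{-1/2}\mathbf 1^\top M_k\tilde X_k$ has variance $O(1/n_k)$ and summands bounded by $(n_k\Delta_k)^{-1/2}$. By Bernstein's inequality, these coordinates obey the same bound with probability tending to one. The removed component therefore has norm at most $L\sqrt{Js/n_k}\to0$. ∎

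### S.4.2 Proof of Lemma S.2

Let $X^{\rm h}$ retain the entries of $\tilde X_k$ that exceed $\sqrt{2c_1/s}$ in absolute value. By (C2), any $s$ entries of a row have squared norm at most $2c_1$ eventually. Each row of $X^{\rm h}$ thus has fewer than $s$ nonzero entries, and $\|X^{\rm h}\|_F^2\le2c_1n_k$.

For the remaining entries, Bernstein's inequality and a union bound give
$$\mathbb E\|(\tilde X_k-X^{\rm h})^\top Mx\|_{(s')}\lesssim\sqrt{s}\,\big(\sqrt{L/n_k}+L/\sqrt{s\Delta}\big)\to0 .$$

Now let $\zeta=(X^{\rm h})^\top Mx$. Each coordinate is a sum $\zeta_j=\sum_ew_e(A_e-p_k)$ over possible edges $e$, with $|w_e|\le\mu:=B\|x\|_\infty/\sqrt m$. Its variance $\sigma_j^2$ is at most $C\|X^{\rm h}e_j\|_2^2/n_k$. Hence $\max_j\sigma_j^2=O(1/n_k)$ and $\sum_j\sigma_j^2=O(1)$.

Let $\chi$ be soft thresholding at $\mu+\varepsilon$, and let $\zeta_j^{e}$ be the sum with term $e$ omitted. Then
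$$\mathbb E\chi(\zeta_j)^2\le\mathbb E\zeta_j\chi(\zeta_j)=\sum_ep_k(1-p_k)\,w_e\,\mathbb E\big[\chi(\zeta_j^e+(1-p_k)w_e)-\chi(\zeta_j^e-p_kw_e)\big].$$
The bracket is at most $|w_e|$ in absolute value, and it vanishes if $|\zeta_j^e|\le\varepsilon$. Chebyshev's inequality gives $\mathbb E\chi(\zeta_j)^2\le\sigma_j^4/\varepsilon^2$. Therefore
$$\mathbb E\|\zeta\|_{(s')}\le\sqrt{s'}(\mu+\varepsilon)+C/(\varepsilon\sqrt{n_k}).$$
Taking $\varepsilon=(sn_k)^{-1/4}$ completes the proof. ∎

### S.4.3 Proof of Lemma S.3

Condition on the list and fix one quadruple. The fourth moment of a sum of independent variables gives
$$\mathbb E\|Mx-\xi\|_2^2\le\theta^{-2}\sum_i\mathbb E(Mx)_i^4\lesssim qL\big(1/n_k+\|x\|_\infty^2/\Delta\big)\to0 .\tag{12}$$

**Step 1: Proof of (3).** Put $f=Mx'+z$ and $\theta'=\theta\sqrt L$. Then
$$|\xi^\top(f-[f]_{\theta'})|\le\theta\|f\|_2^2/\theta'=\|f\|_2^2/\sqrt L .$$
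This tends to zero in expectation. It also tends to zero uniformly over the list on the event $\|M\|_{\rm op}\le C$. Together with (12) and $\mathbb EM^\top M=(1-p_k)I$, it shows that $\mathbb E\,\xi^\top[f]_{\theta'}=x^\top x'+o(1)$.

The quantity $\xi^\top[f]_{\theta'}$ is a sum of independent terms, one for each row of $M$. The terms are bounded by $\theta\theta'=1/(q\sqrt L)$, and their total variance is at most $\theta^2\mathbb E\|f\|_2^2=O(1/(qL))$. A deviation of fixed size $\varepsilon$ thus has probability at most $2\exp(-c_\varepsilon q\sqrt L)$. A union bound over the $e^q$ quadruples proves (3).

**Step 2: Proof of (4).** Let $\Phi(\xi)$ be the left side of (4). The function $\Phi$ is convex, and it is $O(1)$-Lipschitz by (C2). Also $\mathbb E\|(\tilde X_k^\top Mx)_S\|_2^2=O(s/n_k)$. By (12) and Lemma S.2,
$$\mathbb E\Phi(\xi)\le\sqrt{s'B^2/m}\,\|x\|_\infty+o(1).$$
A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $\varepsilon$ with probability at most $e^{-\varepsilon^2/2}$ (Boucheron et al., 2013, Theorem 6.10). The coordinates of $\xi$ are independent and lie in $[-\theta,\theta]$. Hence $\mathbb P(\Phi(\xi)>\mathbb E\Phi(\xi)+\varepsilon)\le e^{-c\varepsilon^2qL}$, and a union bound proves (4). ∎

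### S.4.4 Proof of Lemma S.4

**Step 1: The features preserve cost.** Since $\tilde X_k$ is deterministic, it preserves cost and $j$-cost for every $j$. To treat its adjoint, take an element $x$. Let $u^J$ retain the $Js$ largest coordinates of the matrix product $\tilde X_k^\top x$.

By (C2), $\|u^J\|_2^2\le2c_1\|x\|_2^2$ eventually. The discarded coordinates are therefore $O((Js)^{-1/2})$. For each $O(s)$-sparse element $v$, it follows that
$$\langle v,u^J\rangle=\langle\tilde X_kv,x\rangle+O(J^{-1/2}).$$
Thus $u^J$ converges weakly in $\mathcal S$, as $J\to\infty$, to the adjoint applied to $x$.

Closed subspaces are weakly closed, so the adjoint also preserves cost and $j$-cost. The same then holds for $G$, for $G^{-1/2}$ as a norm limit of polynomials in $G$, and for $Y_k$ and $Y_k^\top$. If an operator and its adjoint both preserve the cost-$b_a$ subspaces, they commute with $P_a$.

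**Step 2: High levels are flat.** Let $x\in\mathcal H_k$ have cost $b$ and be orthogonal to all vectors of cost $b'$. Choose an element $x'$ of cost $b$ with $\|x'-x\|\le\varepsilon$. Put $\tau=(b')^{-1/2}$ and $x''=x'-[x']_\tau$. Then $x''$ is $O(b')$-sparse, so it has cost $b'$. Consequently,
$$\|x''\|^2\le\langle x'',x'\rangle=\langle x'',x'-x\rangle\le\varepsilon\|x''\| .$$
Thus $x$ is a limit of elements of cost $b$ whose coordinates are bounded by $(b')^{-1/2}$.

Call an element *$a$-flat* if it has cost $b_a$ and $\|x\|_\infty^2=O(1/b_{a-1})$. For $0\le a\le R$, every vector in the range of $E_a$ is a limit of $a$-flat elements. For $a=0$ this holds because $b_{-1}=1$.

**Step 3: The raising part is the clipped convolution.** Let $x$ be $a$-flat, and put $q=b_aL^C$ for a large constant $C$. Since $b_a/b_{a-1}\le\Delta^\eta$ and $b_a\le s$, Condition (C1) gives the growth hypothesis of Lemma S.3. Let $\xi_C=[M_kx]_\theta$, with $\theta$ as in that lemma.

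Take elements $x'$ of cost $b_a$ and $z$ of $k$-cost $b_a$. For large $C$, the triple $(x,x',z)$ ranges over a list of at most $e^q$ values, and this list does not depend on $A_k$. By (3),
$$\langle\xi_C,M_kx'+z\rangle=\langle x,x'\rangle .$$
The $\xi_C$ are uniformly bounded. Taking $x'=0$ therefore shows that $P_a\xi_C\to0$ weakly as $C\to\infty$. On the other hand, $M_kx-\xi_C$ is $O(qL)$-sparse, so $(I-P_a)\xi_C=(I-P_a)M_kx$. Hence
$$\xi_C\to(I-P_a)M_kx\quad\text{weakly}.\tag{13}$$
By continuity, for $x$ in the range of $E_a$, $x'$ of cost $b_a$ and $z$ of $k$-cost $b_a$,
$$\langle V_kx,M_kx'+z\rangle=\langle x,x'\rangle .\tag{14}$$

**Step 4: Parts (b) and (c).** Let $x$ and $x'$ lie in the ranges of $E_a$ and $E_{a'}$, with $a,a'\le R$. By symmetry, assume $a'\le a$.

If both belong to $\mathcal H_k$, then $V_kx'=M_kx'-P_{a'}M_kx'$. Equation (14) gives $\langle V_kx,V_kx'\rangle=\langle x,x'\rangle$, which proves (b).

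If $x\in\mathcal H_k$ and $x'\in\mathcal H_j$ with $j\ne k$, then $V_jx'=M_jx'-P_{a'}M_jx'$ has $k$-cost $b_a$. By Step 1, so does $Y_kY_j^\top V_jx'$. Equation (14) shows that $V_kx$ is orthogonal to every vector of $k$-cost $b_a$. This proves (c).

**Step 5: Part (d).** Let $x$ be $a$-flat. Let $v'$ be an $O(s)$-sparse element of cost $b_0$, with support $S$. The vector $v-v'$ has at most $s'$ nonzero entries outside $S$. By (4),
$$|(v-v')^\top\tilde X_k^\top\xi_C|\le\|v-v'\|_2\big(\sqrt{\rho'}\,\|x\|_\infty+o_P(1)\big).$$
Since $\tilde X_kv'$ is orthogonal to $(I-P_a)M_kx$, (13) and the Cauchy–Schwarz inequality give
$$|\langle\tilde X_kv,(I-P_a)M_kx\rangle|\le\|v-v'\|\,\big(\operatorname{Lim}\rho'\,\mathbb E\|x\|_\infty^2\big)^{1/2}.\tag{15}$$
If $\operatorname{Lim}\rho'/b_{a-1}=0$, the right side vanishes at level $a$ and at every higher level up to $R$. This proves the first claim.

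If $\operatorname{Lim}\rho'<\infty$, the first claim applies with $a=1$, because $\rho'/s=O(1/\Delta)$. For the norm bound, use (15) with $a=0$ and $\|x\|_\infty\le\|x\|_2$, and let $v'$ tend to $P_0v$.

Steps 3–5 apply equally to $M_k^\top$, which gives the statements for $W$.

**Step 6: Part (a).** For $a\le R$, the definitions give $V_kE_a=(I-P_a)M_kE_a$ and $W_k^\top E_a=P_{a-1}M_kE_a$. It suffices to show that $E_aM_kE_a=0$.

Fix an integer $J>2\eta/(1-\eta)$, and divide $[b_{a-1},b_a]$ into $J$ intervals with equal endpoint ratios. This splits the range of $E_a$ into $J$ orthogonal subspaces. By Step 2, it is enough to consider elements $x,z$ of costs $b,b'\in[b_{a-1},b_a]$ with
$$\|x\|_\infty^2\lesssim\Delta^{\eta/J}/b,\qquad\|z\|_\infty^2\lesssim\Delta^{\eta/J}/b' .$$

For fixed values of their labels, $z^\top M_kx$ is a sum of independent centered terms with total variance $O(1/n_k)$. With $\bar b=\max\{b,b'\}$, each term is bounded by
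$$\frac{C\Delta^{\eta/J}}{\sqrt{bb'\Delta}}\le\frac{C\Delta^{\eta/J-(1-\eta)/2}}{\bar b}=\frac{C}{\bar b\,\Delta^{c}}$$
for some $c>0$. Bernstein's inequality gives an exponent of order $\min\{n_k,\bar b\Delta^c\}$. By (C1), this dominates the logarithm $\bar bL^C$ of the number of label pairs. Hence $\langle z,M_kx\rangle=0$. ∎

### S.4.5 Proof of Lemma S.5

Take $\eta=1/2$, so that $R$ can be chosen to depend only on $c_0$. In the limit spaces, write $\nu_k=(u_k,v_k)$ and $x_k=\tilde X_ku_k$. The limit of $\tilde Z_k\nu_k$ is
$$f_k=V_kx_k+W_k^\top x_k+\tilde X_kv_k,$$
and similarly for $j$. The contraction $Q=Y_kY_j^\top$ satisfies $Q\tilde X_j=\tilde X_k$. By Lemma S.4(b,c),
$$x_k+V_k^\top(W_k^\top x_k-QW_j^\top x_j)=V_k^\top(f_k-Qf_j)-V_k^\top\tilde X_k(v_k-v_j).$$
The same identity holds with $j$ and $k$ exchanged.

Together, the two left sides equal $(I+\Gamma')(x_j,x_k)$, where $\Gamma'$ lowers and has norm at most 2. Thus $(\Gamma')^{R+2}=0$ and $\|(I+\Gamma')^{-1}\|\le2^{R+2}$. Lemma S.4(d) bounds the last term on the right by $\sqrt{2\varepsilon_0}\,\|v_k-v_j\|$. Therefore
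$$\|x_j\|+\|x_k\|\le C_R\big\{\|f_j\|+\|f_k\|+\sqrt{\varepsilon_0}\,(\|v_j\|+\|v_k\|)\big\}.$$

We also have $\|u_k\|\le\|x_k\|$ and $\|v_k\|\le\|f_k\|+2\|x_k\|$, and likewise for $j$. For $\varepsilon_0$ small enough in terms of $R$, the last term can be absorbed into the left side. This gives the stated inequality in the limit spaces. The conversion at the start of Section S.3 completes the proof. ∎
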